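# Stochastic Stein Variational Gradient Descent Without Fresh Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Stein variational gradient descent (SSVGD) gives each of its $n$ particles an independent minibatch and replaces every minibatch in every round. We ask whether the replacement is needed. One might expect a particle that keeps its minibatch to settle into that minibatch's posterior. We show instead that the error caused by reuse is controlled by the length of the path the particles have travelled, which the stochastic kernel Stein discrepancy measures. Redrawing about once per unit of length gives kernel Stein discrepancy $O(n^{-1/2})$ after $O(n)$ rounds and only $O(\sqrt n)$ draws, in every dimension and for every batch size. With a single draw, SSVGD still converges to the full posterior when stopped in time. The rate is polynomial for analytic kernels, and it is $\sqrt{\log(n)/n}$ in one dimension with bounded minibatch noise. A two-dimensional example shows that stopping can be necessary.

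## 1 Introduction

Stein variational gradient descent (SVGD) [14] approximates a distribution $P$ by moving $n$ particles along a common vector field built from the score of $P$. When $P$ is a posterior with many likelihood terms, that score is expensive. Gorham, Raj, and Mackey [8] showed that Stein discrepancies keep their convergence guarantees when each sample point uses its own random minibatch. They applied the same device to SVGD and proved that, after any fixed number of rounds, the resulting algorithm, SSVGD, has the same large-$n$ limit as SVGD.

SSVGD uses two kinds of independence: across particles and across rounds. The first is essential to the discrepancies of [8], because a minibatch shared by all points defines the wrong posterior. This paper concerns the second. *What happens if each particle keeps its own minibatch?* The data could then stay with the particle, with no need to reload them in every round.

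For independent Langevin chains the answer is negative, since each chain samples the tempered posterior of its own minibatch. SVGD differs because all particles are moved by the same map, and a fixed map cannot correlate positions with minibatches. The difficulty is that the map is itself computed from the minibatches. Over many rounds it could sort the particles according to their data.

We bound how fast this sorting can happen and obtain three results, stated in terms of the kernel Stein discrepancy (KSD) to the full posterior.

- **Few draws suffice.** For any $C^2$ translation-invariant kernel and $R\le cn$ rounds, $O(\sqrt R)$ draws give KSD $O(R^{-1/2})$ (Theorem 3). This matches the $n^{-1/2}$ rate proved for exact scores in [2].
- **One draw suffices for convergence.** With no redraws, the same $O(R^{-1/2})$ bound holds up to a horizon that grows with $n$. The horizon is polynomial for Gaussian and inverse multiquadric kernels, and nearly linear in one dimension with bounded minibatch noise (Theorem 4).
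- **One draw need not suffice forever.** In a two-dimensional example, the stochastic KSD tends to zero as the rounds continue while the true KSD stays bounded away from zero (Proposition 6).

Section 2 reviews SSVGD, and Section 3 introduces the rule for redrawing. Section 4 gives the guarantees, Section 5 gives the example, and Section 6 lists what remains open. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and on $(\mathbb R^d)^n$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A configuration $X=(x_1,\dots,x_n)$ has empirical measure $Q_X$, and $\mu(f)=\int f\,d\mu$. A superscript $a\in[d]=\{1,\dots,d\}$ denotes a coordinate.

## 2 Improving Sample Quality with Minibatches

Let $P$ have density $p\propto\prod_{l=1}^Lp_l$ on $\mathbb R^d$ and score $s=\nabla\log p$. For a minibatch $\sigma\subseteq[L]$ of size $m$, put
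$$s_\sigma=\frac Lm\sum_{l\in\sigma}\nabla\log p_l,\qquad \xi_\sigma=s_\sigma-s .$$
A *draw* is a vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ of independent uniform minibatches. Thus $\mathbb E\,\xi_{\sigma_j}(x)=0$ for each fixed $x$.

Let $\mathcal H$ be the product of the reproducing kernel Hilbert spaces of kernels $\Phi_a(x-y)$, $a\in[d]$, and let $\|\cdot\|$ be its norm. Equal kernels give the setting of [8]. We also allow a different kernel for each coordinate, as in [20, 21]. The SVGD direction $u_X\in\mathcal H$ is
$$u_X^a(z)=\frac1n\sum_{j=1}^n\big[s^a(x_j)\Phi_a(x_j-z)+\partial_a\Phi_a(x_j-z)\big].$$
By the reproducing property,
$$\langle u_X,g\rangle=\frac1n\sum_{j=1}^n\big[\langle s(x_j),g(x_j)\rangle+\operatorname{div}g(x_j)\big],\qquad g\in\mathcal H. \tag{1}$$
The kernel Stein discrepancy [3, 7, 13] is $\mathrm{KSD}(\mu)=\sup_{\|g\|\le1}\mu(\langle s,g\rangle+\operatorname{div}g)$, so $\mathrm{KSD}(Q_X)=\|u_X\|$.

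The SSVGD direction $v_{X,\boldsymbol\sigma}$ is obtained by replacing each $s(x_j)$ with $s_{\sigma_j}(x_j)$. Its norm is the *stochastic KSD*. This norm has a closed form [8, Prop. 1] that uses the same score evaluations as the update. The subsampling error is
$$\eta_{X,\boldsymbol\sigma}=v_{X,\boldsymbol\sigma}-u_X=\frac1n\sum_{j=1}^nK_{x_j}\xi_{\sigma_j}(x_j),\qquad K_yw=\big(w^a\Phi_a(y-\cdot)\big)_{a\in[d]}. \tag{2}$$
If $X$ is independent of $\boldsymbol\sigma$, this is an average of conditionally independent centered terms. That independence is lost once a draw is reused.

## 3 Lazy Stochastic SVGD

Algorithm 1 records how far the particles have moved since the last draw, measured in $\mathcal H$. It redraws when this length exceeds a budget or the draw reaches an age limit.

> **Algorithm 1: Lazy SSVGD**
>
> **Input:** configuration $X_0$, step size $\epsilon$, length budget $\Lambda\in(0,\infty]$, age limit $\tau\in\mathbb N\cup\{\infty\}$.
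>
> For $r=0,1,\dots$:
> 1. If $r=0$, or $\mathrm{length}>\Lambda$, or $\mathrm{age}=\tau$, make a new draw $\boldsymbol\sigma$ and set $\mathrm{length}=\mathrm{age}=0$.
> 2. Set $v_r=v_{X_r,\boldsymbol\sigma}$, and obtain $X_{r+1}$ by applying $x\mapsto x+\epsilon v_r(x)$ to every particle.
> 3. Add $\epsilon\|v_r\|$ to length and $1$ to age.

The choice $\tau=1$ is the SSVGD of [8]. We call the choice $\Lambda=\tau=\infty$ *frozen SSVGD*. We write $Q_r=Q_{X_r}$, $u_r=u_{X_r}$, and $\eta_r=v_r-u_r$.

**Related work.** Theorem 7 of [8] treats fresh minibatches and a fixed number of rounds, and gives no rate. For exact scores, Shi and Mackey [17] proved a KSD rate of $(\log\log n)^{-1/2}$. Banerjee, Balasubramanian, and Ghosal [2] improved it to $n^{-1/2}$ for time averages by tracking the joint entropy of the particles. Their discrete-time result, and the later bound of [9] with $n^2$ rounds, use step sizes that shrink with $n$. Das and Nagaraj [4] subsample particles rather than data. We know of no earlier analysis of per-particle minibatches reused across rounds.

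Our proofs draw on several existing ideas. Proposition 1 is a pathwise version of the entropy argument of [2], with the determinant expansion of [11, 12]. Bounding the complexity of a flow by integrating along it appears in [6, 19], and our chaining step is in the spirit of Maurer's chain rule [15]. The entropy of analytic functions is classical [10]. Controlling data reuse through description length is familiar from adaptive data analysis [5].

## 4 Convergence Guarantees

We make three standing assumptions.

- **(A.1)** Every $s_\sigma$ is $C^1$ and $M$-Lipschitz, with $|s_\sigma(0)|\le M$. For some $\alpha>0$, $A=\log P(e^{\alpha|\cdot|^2})$ is finite.
- **(A.2)** Every $\Phi_a$ is $C^2$, with $\Phi_a(0)\le\kappa^2$ and $-\Delta\Phi_a(0)\le\kappa^2$ for some $\kappa\ge1$.
- **(A.3)** The initial particles are i.i.d. with density $q_0\le e^\beta p$ and are independent of the draws.

Assumption (A.1) covers linear and logistic regression with Gaussian priors. It requires no dissipativity of individual minibatches. Assumption (A.3) holds for any Gaussian $q_0$ with covariance strictly below $M^{-1}I$. Set
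$$G=A+\beta+4,\qquad \rho=\sqrt{G/\alpha},\qquad \mathcal B=\{X:|X|^2\le n\rho^2\}.$$

Call the kernels *analytic* if $\Phi_a(x)=\int e^{i\langle\omega,x\rangle}\mu_a(d\omega)$ with $\int e^{4\nu|\omega|}\mu_a(d\omega)\le\kappa_1^2$ for some $\nu,\kappa_1>0$. Gaussian and inverse multiquadric kernels qualify.

The positive constants $C,c,n_0$, and $\epsilon_0\le1$ depend only on $d,M,\alpha,A,\kappa,\beta$, and on $\nu,\kappa_1$, or the noise bound $b$ when these are assumed. Throughout, $0<\epsilon\le\epsilon_0$ and $n\ge n_0$.

The analysis has three steps:

1. Proposition 1 bounds the accumulated KSD by the accumulated subsampling error.
2. Theorem 2 bounds the subsampling error over all paths of a given length.
3. Proposition 1 also bounds the length of the path, so the two estimates close an induction. This gives Theorems 3 and 4.

### 4.1 Descent with reused minibatches

The first estimate, proved in Appendix A, holds however long the draws are kept.

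**Proposition 1 (Pathwise descent).** *Fix any $\Lambda$ and $\tau$. With probability at least $1-2e^{-n}$, every $0\le r\le n$ with $X_0,\dots,X_{r-1}\in\mathcal B$ satisfies*
$$\frac{\alpha|X_r|^2}{n}+\frac\epsilon2\sum_{t<r}\Big(\|u_t\|^2+\tfrac12\|v_t\|^2-\|\eta_t\|^2\Big)\le G-1 .$$

### 4.2 Subsampling error along paths

Let $h=1/(2\kappa)$, reduced to $\min\{1/(2\kappa),\nu/\kappa_1\}$ when analyticity is assumed. Let $\mathcal R_\ell(X)$ be the set of configurations $(\varphi(x_1),\dots,\varphi(x_n))$ with
$$\varphi=(I+g_k)\circ\dots\circ(I+g_1),\qquad k\ge0,\quad \|g_t\|\le h,\quad \sum_t\|g_t\|\le\ell .$$
Let $\mathcal R_{\ell,R}(X)$ be the subset reachable with $k\le R$ steps. For a set $\mathcal A$ of configurations, put
$$\mathcal E(\mathcal A)=\sup_{Y\in\mathcal A\cap\mathcal B}\|\eta_{Y,\boldsymbol\sigma}\| .$$
This supremum allows the path to be chosen with full knowledge of the draw. It is bounded in Appendix B.

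**Theorem 2 (Short paths cannot sort the particles).** *Fix $X\in\mathcal B$, $\ell\ge0$, and $\zeta\ge1$. Each of the following holds with probability at least $1-4e^{-\zeta^2}$ over one draw.*

*(i) In general,*
$$\sqrt n\,\mathcal E(\mathcal R_\ell(X))\le Ce^{C\ell}\zeta .$$
*(ii) If the kernels are analytic,*
$$\sqrt n\,\mathcal E(\mathcal R_\ell(X))\le C\big[(\ell+\log n+\max_j|x_j|)^{d+1}+\zeta\big].$$
*(iii) If $\dim\mathcal H=D<\infty$ and $1\le R\le n$,*
$$\sqrt n\,\mathcal E(\mathcal R_{\ell,R}(X))\le C\big[\sqrt{RD(\ell+\log n)}+\zeta\big].$$
*(iv) If $d=1$ and $|\xi_\sigma|\le b$ for all $\sigma$,*
$$\sqrt n\,\mathcal E(\mathcal R_\infty(X))\le C\big[\sqrt{\log n}+\zeta\big].$$

Parts (i) and (ii) do not depend on the number of steps. Part (iv) does not even depend on the length, because particles on a line cannot pass one another.

### 4.3 Convergence with few draws

Both main theorems establish the bounds
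$$\frac1R\sum_{r<R}\mathrm{KSD}(Q_r)^2\le\frac{2G}{\epsilon R},\qquad \max_{r\le R}Q_r(|\cdot|^2)\le\rho^2 . \tag{3}$$
By convexity, the average $\bar Q_R=R^{-1}\sum_{r<R}Q_r$ then has KSD at most $\sqrt{2G/(\epsilon R)}$.

**Theorem 3 (Few draws suffice).** *Run Algorithm 1 with $\Lambda=1$ and $1\le\tau\le\sqrt n$. With probability at least $1-Cn^{-2}$, for every $1\le R\le cn$, the bounds (3) hold and the first $R$ rounds use at most*
$$1+R/\tau+2\sqrt{G\epsilon R}$$
*draws.*

The proof is in Appendix C. With $\tau=\lfloor\sqrt n\rfloor$ and a constant step size, we obtain KSD $O(n^{-1/2})$ from $O(n)$ rounds and $O(\sqrt n)$ draws, even when $m=1$. The case $\tau=1$ gives the same rate for the algorithm of [8], which makes $O(n)$ draws. Unlike [2], we assume a sub-Gaussian target and a bounded initial density ratio.

### 4.4 Convergence with one draw

**Theorem 4 (Frozen SSVGD converges).** *Run Algorithm 1 with $\Lambda=\tau=\infty$. With probability at least $1-Cn^{-2}$, the bounds (3) hold for every $1\le R\le R_n$, where $R_n$ is as follows.*

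| Case | Extra hypothesis | Horizon $R_n$ | Order of the KSD bound at the horizon, for fixed $\epsilon$ |
|---|---|---|---|
| (i) | none | $c(\log n)^2$ | $1/\log n$ |
| (ii) | analytic kernels | $cn^{1/(d+2)}$ | $n^{-1/(2d+4)}$ |
| (iii) | $\dim\mathcal H=D$ | $c\,(n/(D\log n))^{2/5}$ | $(D\log(n)/n)^{1/5}$ |
| (iv) | $d=1$ and $\lvert\xi_\sigma\rvert\le b$ | $cn/\log n$ | $\sqrt{\log(n)/n}$ |

*In case (iv), on the same event, the stochastic and exact KSDs differ by at most $C\sqrt{\log(n)/n}$ at every round $r\ge0$ for which $X_0,\dots,X_r\in\mathcal B$.*

Case (iii) covers random Fourier feature kernels, and its exponent does not depend on $d$. Appendix D proves the theorem and the following consequence.

**Corollary 5 (Convergence to the full posterior).** *Suppose also that $\langle s(x)-s(y),x-y\rangle\le-c_1|x-y|^2+c_2$ for some $c_1,c_2>0$ and all $x,y$. Suppose that all $\Phi_a$ equal one function with non-vanishing generalized Fourier transform. Fix $\epsilon$, and let $R(n)\to\infty$ within the range of Theorem 3 or Theorem 4. Then, with probability $1$, $\bar Q_{R(n)}\to P$ in $1$-Wasserstein distance.*

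Thus frozen SSVGD recovers $P$ even if each particle sees only one datapoint during the entire run.

## 5 An Example of Eventual Failure

The last assertion of Theorem 4 has no time limit. The following example, analyzed in Appendix E, shows that it does not extend to two dimensions.

Write $x=(y,z)\in\mathbb R^2$. Take $P=\mathcal N(0,I)$, $q_0=p$, $L=2$, and $m=1$. Let the two minibatch scores and the kernels be
$$s_\pm(y,z)=\big(-y,\,-z\pm\chi(z)\big),\quad \chi(z)=1+\tfrac12\tanh z,\qquad \Phi_1\equiv1,\quad \Phi_2(y,z)=e^{-y^2/2}.$$
Assumptions (A.1)–(A.3) hold, the kernels are analytic, and $\xi_\pm$ is bounded.

**Proposition 6 (Frozen SSVGD can fail in the long run).** *In this example, for every $\epsilon\in(0,1]$ and every $n$, frozen SSVGD satisfies $\|v_r\|\to0$ almost surely as $r\to\infty$. With probability tending to $1$ as $n\to\infty$, $\sup_rQ_r(|\cdot|^2)$ is bounded by an absolute constant and*
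$$\liminf_{r\to\infty}\mathrm{KSD}(Q_r)\ge1/5 .$$
*For exact SVGD, $\mathrm{KSD}(Q_r)\to0$ almost surely.*

Any $\beta\ge0$ is admissible here, so we may arrange that the whole trajectory lies in $\mathcal B$. For small fixed $\epsilon$, Theorem 4(ii) shows that the same run has average squared KSD $O(n^{-1/4})$ over its first $cn^{1/4}$ rounds. The failure comes later, and the reused stochastic KSD does not detect it.

## 6 Discussion and Future Work

SSVGD needs much less independence across rounds than it uses. A draw remains accurate until the particles have travelled some distance, and the stochastic KSD measures that distance during the run.

Several questions remain open. We prove no lower bound on the number of draws needed for the rate $n^{-1/2}$, and we do not claim that the horizons in Theorem 4 are sharp. The kernels in Proposition 6 are coordinate-dependent and do not determine convergence, so the long-run behavior of frozen SSVGD with a radial kernel in $d\ge2$ is unresolved. Finally, we have not optimized the dependence on $d$ or $M$, and $M$ can grow with $L/m$.

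## Broader Impact

Reusing minibatches reduces data movement, although it does not reduce the number of gradient evaluations per round. Proposition 6 also calls for caution: a stochastic discrepancy used to certify a sample should be computed from minibatches that did not produce that sample.

## A Proof of Proposition 1: Pathwise descent

We first record bounds used in all the appendices. By (A.2) and Bochner's theorem, every partial derivative of $\Phi_a$ of order at most two is bounded by $\kappa^2$. The reproducing property gives
$$|g(x)|\le\kappa\|g\|,\qquad\|\nabla g(x)\|_F\le\kappa\|g\|,\qquad g\in\mathcal H. \tag{4}$$
By (A.1), $|s_\sigma(x)|\le M(1+|x|)$. The average $s$ obeys the same bound and is $M$-Lipschitz. For $X\in\mathcal B$,
$$\frac1n\sum_j(1+|x_j|)^2\le(1+\rho)^2, \tag{5}$$
so $\|v_{X,\boldsymbol\sigma}\|\le C$. We choose $\epsilon_0$ so that $\epsilon\|v_{X,\boldsymbol\sigma}\|\le h$ on $\mathcal B$.

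Write $p^n(X)=\prod_jp(x_j)$ and $\Psi_{\boldsymbol\sigma}(X)=(x_i+\epsilon v_{X,\boldsymbol\sigma}(x_i))_{i\le n}$. The following lemma is proved in Section A.1.

**Lemma 7 (One-step descent).** *For every fixed $\boldsymbol\sigma$, the $C^1$ map $\Psi_{\boldsymbol\sigma}$ is injective on $\mathcal B$. For $X\in\mathcal B$,*
$$\log\frac{p^n(\Psi_{\boldsymbol\sigma}(X))\,|\det\nabla\Psi_{\boldsymbol\sigma}(X)|}{p^n(X)}\ge\frac{\epsilon n}2\Big(\|u_X\|^2+\tfrac12\|v_{X,\boldsymbol\sigma}\|^2-\|\eta_{X,\boldsymbol\sigma}\|^2\Big)-1 .$$

Generate the successive draws $\boldsymbol\sigma^{(1)},\boldsymbol\sigma^{(2)},\dots$ in advance and condition on them. Fix $r\le n$ and a *schedule*, meaning a deterministic choice of the rounds before $r$ at which a new draw is made.

Under this schedule, $X_r=F(X_0)$, where $F$ is a fixed composition of maps $\Psi_{\boldsymbol\sigma}$. Let $\Omega$ be the set of starting configurations whose iterates at rounds $0,\dots,r-1$ lie in $\mathcal B$. By Lemma 7, $F$ is injective on $\Omega$. Define
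$$Z(X)=\mathbf 1_\Omega(X)\,e^{\alpha|F(X)|^2}\,\frac{p^n(F(X))\,|\det\nabla F(X)|}{p^n(X)} .$$
Assumption (A.3) and a change of variables give
$$\mathbb E Z(X_0)\le e^{n\beta}\int_{F(\Omega)}e^{\alpha|Y|^2}p^n(Y)\,dY\le e^{n(\beta+A)} .$$
By Markov's inequality, $\log Z(X_0)\le n(\beta+A+2)$ except with probability $e^{-2n}$. If $X_0\in\Omega$, the chain rule and Lemma 7 give
$$\log Z(X_0)\ge\alpha|X_r|^2+\frac{\epsilon n}2\sum_{t<r}\Big(\|u_t\|^2+\tfrac12\|v_t\|^2-\|\eta_t\|^2\Big)-r .$$
Since $r\le n$, the claimed inequality holds for this $r$ and this schedule.

There are fewer than $2^{n+1}$ pairs consisting of a round $r\le n$ and a schedule. A union bound therefore gives failure probability at most $2^{n+1}e^{-2n}\le2e^{-n}$. The trajectory of Algorithm 1 coincides with that of the schedule it realizes, which completes the proof. ∎

### A.1 Proof of Lemma 7: One-step descent

Abbreviate $u=u_X$, $v=v_{X,\boldsymbol\sigma}$, and $\eta=v-u$. We have $\nabla\Psi_{\boldsymbol\sigma}=I+\epsilon(J+J')$. Here $J$ is block diagonal with blocks $\nabla v(x_i)$, and the $(a,a')$ entry of block $(i,j)$ of $J'$ is
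$$\frac1n\Big[\partial_{a'}s^a_{\sigma_j}(x_j)\,\Phi_a(x_j-x_i)+s^a_{\sigma_j}(x_j)\,\partial_{a'}\Phi_a(x_j-x_i)+\partial_a\partial_{a'}\Phi_a(x_j-x_i)\Big].$$
This entry has absolute value at most $C(1+|x_j|)/n$. By (4) and (5), on $\mathcal B$,
$$\|J\|_{\rm op}\le C,\qquad\|J\|_F^2\le n\kappa^2\|v\|^2,\qquad\|J'\|_F\le C,\qquad|\operatorname{tr}J'|\le C .$$
Choose $\epsilon_0$ so that $\epsilon\|J+J'\|_{\rm op}\le1/2$ on $\mathcal B$. Since $\mathcal B$ is convex, $\Psi_{\boldsymbol\sigma}$ is injective there.

If a real matrix $T$ has $\|T\|_{\rm op}\le1/2$, then $\log\det(I+T)\ge\operatorname{tr}T-\|T\|_F^2$. Indeed, each eigenvalue $\lambda$ satisfies $|\log(1+\lambda)-\lambda|\le|\lambda|^2$, and $\sum|\lambda|^2\le\|T\|_F^2$ by Schur's inequality. Hence
$$\log\det\nabla\Psi_{\boldsymbol\sigma}(X)\ge\epsilon\sum_i\operatorname{div}v(x_i)-2\epsilon^2n\kappa^2\|v\|^2-C\epsilon .$$
Since $s$ is $M$-Lipschitz,
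$$\log\frac{p^n(\Psi_{\boldsymbol\sigma}(X))}{p^n(X)}\ge\epsilon\sum_i\langle s(x_i),v(x_i)\rangle-\frac M2\epsilon^2n\kappa^2\|v\|^2 .$$
By (1), for small $\epsilon_0$ the two right-hand sides sum to at least $\epsilon n\langle u,v\rangle-\epsilon n\|v\|^2/4-1$. The identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|\eta\|^2$ finishes the proof. ∎

## B Proof of Theorem 2: Short paths cannot sort the particles

For a bounded subset $T$ of a Euclidean space, let $w(T)=\mathbb E\sup_{Y\in T}\langle\gamma,Y\rangle$ be its Gaussian width, where $\gamma$ is standard Gaussian. We use two published results.

**(T1)** [16, Thm. 3.5]. If $V_j$ are independent centered vectors in a separable Hilbert space with $\|V_j\|\le c_j$, then $\|\sum_jV_j\|\le\zeta(2\sum_jc_j^2)^{1/2}$ with probability at least $1-2e^{-\zeta^2}$.

**(T2)** [18, Thms. 8.5.5 and 8.6.1]. Let $(Z_Y)_{Y\in T}$ be a continuous real process whose increments $Z_Y-Z_{Y'}$ have sub-Gaussian norm at most $|Y-Y'|$. With probability at least $1-2e^{-\zeta^2}$,
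$$\sup_{Y,Y'\in T}|Z_Y-Z_{Y'}|\le C\big(w(T)+\zeta\operatorname{diam}T\big).$$
Since $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$, the supremum also has mean at most $Cw(T)$. The process need not be centered, because it can be multiplied by an independent random sign.

Because $\langle K_yw,g\rangle=\langle w,g(y)\rangle$, the bounds (4) give $\|K_y\|_{\rm op}\le\kappa$ and $\|K_y-K_{y'}\|_{\rm op}\le\kappa|y-y'|$. The summand $f_\sigma(y)=K_y\xi_\sigma(y)$ in (2) is centered and therefore satisfies
$$\|f_\sigma(y)\|\le C(1+|y|),\qquad\|f_\sigma(y)-f_\sigma(y')\|\le C(1+|y|)\,|y-y'| . \tag{6}$$
If $|\xi_\sigma|\le b$, the factors $1+|y|$ can be dropped.

### B.1 General kernels

Put $\lambda_j=1+|x_j|+\kappa\ell$ and $\lambda Y=(\lambda_jy_j)_{j\le n}$. Then $|\lambda|\le\sqrt n(1+\rho+\kappa\ell)$. By (4), $1+|y_j|\le\lambda_j$ for every $Y\in\mathcal R_\ell(X)$. For $0\le\theta\le\ell$, let
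$$W(\theta)=w(\{\lambda Y:Y\in\mathcal R_\theta(X)\}).$$
This function is finite and nondecreasing. We bound it by an integral inequality.

Let $\gamma=(\gamma_1,\dots,\gamma_n)$ be standard Gaussian in $(\mathbb R^d)^n$, and set $S(Y)=\|\sum_j\lambda_jK_{y_j}\gamma_j\|$. Then $\mathbb ES(X)\le\kappa\sqrt d\,|\lambda|$, and
$$|S(Y)-S(Y')|\le\Big\|\sum_j\lambda_j(K_{y_j}-K_{y_j'})\gamma_j\Big\| .$$
The right side is the norm of a centered Gaussian vector with second moment at most $d\kappa^2|\lambda Y-\lambda Y'|^2$. Its sub-Gaussian norm is therefore at most $C|\lambda Y-\lambda Y'|$. By (T2),
$$\mathbb E\sup_{Y\in\mathcal R_\theta(X)}S(Y)\le C\big(|\lambda|+W(\theta)\big). \tag{7}$$

Now take $Y\in\mathcal R_\theta(X)$, reached by steps $g_1,\dots,g_k$ through configurations $X=Y_0,Y_1,\dots,Y_k=Y$. Put $\theta_t=\sum_{i\le t}\|g_i\|$. Then $Y_{t-1}\in\mathcal R_{\theta'}(X)$ whenever $\theta'\ge\theta_{t-1}$, so
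$$\begin{aligned}\langle\gamma,\lambda Y-\lambda X\rangle&=\sum_t\Big\langle\sum_j\lambda_jK_{y_{t-1,j}}\gamma_j,\;g_t\Big\rangle\\&\le\sum_t(\theta_t-\theta_{t-1})\,S(Y_{t-1})\le\int_0^\theta\sup_{\mathcal R_{\theta'}(X)}S\;d\theta' .\end{aligned}$$
The last expression does not depend on the path. Taking the supremum over $Y$, then expectations, and applying (7) gives
$$W(\theta)\le C\int_0^\theta\big(|\lambda|+W(\theta')\big)\,d\theta' .$$
Grönwall's inequality yields $W(\ell)\le|\lambda|e^{C\ell}$.

Finally, let $Z_Y=n\|\eta_{Y,\boldsymbol\sigma}\|$. By (6) and (T1), its increments on $\mathcal R_\ell(X)$ have sub-Gaussian norm at most $C|\lambda Y-\lambda Y'|$. Also $Z_X\le C\zeta|\lambda|$ with probability at least $1-2e^{-\zeta^2}$. By (T2),
$$\sup_{Y\in\mathcal R_\ell(X)}Z_Y\le C\zeta|\lambda|e^{C\ell}$$
with probability at least $1-4e^{-\zeta^2}$. The bound on $|\lambda|$ gives (i).

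### B.2 Analytic kernels

We begin with two observations, which Section B.3 also uses.

**Covering suffices.** Suppose $\mathcal A$ is covered by $N$ Euclidean unit balls. Then $\mathcal A\cap\mathcal B$ has a $2$-net consisting of at most $N$ of its own points. Apply (T1) at each net point, using (5) and (6), with parameter $\zeta+\sqrt{\log N}$. The same two bounds give
$$\|\eta_{Y,\boldsymbol\sigma}-\eta_{Y',\boldsymbol\sigma}\|\le C|Y-Y'|/\sqrt n\qquad\text{on }\mathcal B.$$
A union bound now shows that, with probability at least $1-2e^{-\zeta^2}$,
$$\sqrt n\,\mathcal E(\mathcal A)\le C(\sqrt{\log N}+\zeta). \tag{8}$$

**Approximating a composition.** The map $I+g$ is $e^{\kappa\|g\|}$-Lipschitz. Group the steps of a path of length at most $\ell$ into $k$ consecutive maps. Replace each map by one that differs from it by at most $\delta$ along the perturbed orbits. By telescoping, each final particle changes by at most $k\delta e^{\kappa\ell}$. Thus the final configuration changes by at most $1$ if
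$$\delta=\frac{e^{-\kappa\ell}}{k\sqrt n}. \tag{9}$$

**Holomorphic blocks.** For analytic kernels, each $g\in\mathcal H$ has coordinates
$$g^a(x)=\int e^{i\langle\omega,x\rangle}\hat g^a(\omega)\,\mu_a(d\omega),\qquad\sum_a\|\hat g^a\|_{L^2(\mu_a)}^2=\|g\|^2 .$$
By Cauchy–Schwarz, $g$ extends holomorphically to $\{|\operatorname{Im}z|<2\nu\}$, where $|g|\le\kappa_1\|g\|$.

Let $U=\{z\in\mathbb C^d:|\operatorname{Im}z|<\nu\}$. Let $\mathcal F$ be the class of holomorphic maps $U\to\mathbb C^d$ that are bounded by $\nu$ and real on $\mathbb R^d$. If $\varphi$ is a composition of steps of total length at most $h$, then $\varphi-I\in\mathcal F$. Indeed, by induction over the steps, a point of $U$ moves by at most $\kappa_1h\le\nu$ and so stays in the larger tube.

Group the steps of a path greedily into blocks of length at most $h$. Any two consecutive blocks have total length greater than $h$. After padding with identity maps, there are therefore $k=\lceil2\ell/h\rceil+1$ blocks. Under any $k$ maps from $I+\mathcal F$, the particles stay in the ball of radius $\varrho=1+\max_j|x_j|+k\nu$.

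**Counting.** Cover this ball by $C\varrho^d$ cubes with real centers and half-side $\nu/(4\sqrt d)$. The closed polydisc of radius $\nu/(2\sqrt d)$ about each center lies in $U$. Rescale the cube to $[-1,1]^d$. By Cauchy's estimate, each Taylor coefficient of total degree $j$ of a member of $\mathcal F$ is then at most $\nu2^{-j}$.

Keeping only degrees below $N_0$ in each variable causes error at most $\nu d\,2^{d-N_0}$. This is at most $\delta/4$ for some $N_0\le C\log(1/\delta)$. Round the remaining $dN_0^d$ real coefficients to a grid of mesh $\delta/(2dN_0^d)$. Two members of $\mathcal F$ with the same rounded coefficients on every cube differ by at most $\delta$ on the ball. Hence $\mathcal F$ contains a $\delta$-net for the supremum norm on the ball, with logarithmic size at most $C\varrho^d\log^{d+1}(1/\delta)$.

Take $\delta$ from (9) and choose one net element for each block. This covers $\mathcal R_\ell(X)$ by $N$ unit balls, where
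$$\log N\le Ck\varrho^d\log^{d+1}(1/\delta)\le C\big(\ell+\log n+\max_j|x_j|\big)^{2d+2}.$$
Part (ii) follows from (8).

### B.3 Finite-rank kernels

Pad each path with zero steps so that $k=R$, and take $\delta$ from (9). The ball of radius $h$ in $\mathcal H$ has a $(\delta/\kappa)$-net of size at most $(1+1/\delta)^D$. By (4), replacing a step by its net point changes the corresponding map by at most $\delta$ everywhere. Thus $\mathcal R_{\ell,R}(X)$ is covered by $N$ unit balls with
$$\log N\le RD\log(1+1/\delta)\le CRD(\ell+\log n).$$
Part (iii) follows from (8).

### B.4 One dimension

Relabel the particles so that $x_1\le\dots\le x_n$. Each step $I+g$ is increasing, since $|g'|\le\kappa h\le1/2$. Hence $\mathcal R_\infty(X)$ lies in the cone $\mathcal K=\{y_1\le\dots\le y_n\}$.

The Euclidean projection onto this cone satisfies $\mathbb E|\Pi_{\mathcal K}\gamma|^2=\sum_{i\le n}1/i$ [1]. Therefore
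$$w(\mathcal K\cap\mathcal B)=\rho\sqrt n\,\mathbb E|\Pi_{\mathcal K}\gamma|\le\rho\sqrt{n(1+\log n)},\qquad\operatorname{diam}(\mathcal K\cap\mathcal B)\le2\rho\sqrt n .$$
By (T1) and the bounded form of (6), the increments of $Z_Y=n\|\eta_{Y,\boldsymbol\sigma}\|$ have sub-Gaussian norm at most $C|Y-Y'|$. Apply (T1) to $Z_X$ and (T2) on $\mathcal K\cap\mathcal B$ to obtain (iv). ∎

## C Proof of Theorem 3: Few draws suffice

Given a horizon $R\le n$, set $\ell=2\sqrt{G\epsilon R}$. Call round $r$ *regular* if $X_0,\dots,X_r\in\mathcal B$ and $\epsilon\sum_{t<r}\|v_t\|\le\ell$.

**Lemma 8 (Closing the induction).** *Suppose that the event of Proposition 1 occurs and that $\sum_{t\le r}\|\eta_t\|^2\le2$ for every regular $r<R$. Then (3) holds for every horizon up to $R$, and $\epsilon\sum_{t<R}\|v_t\|^2\le4G$.*

**Proof.** Proposition 1 with $r=0$ shows that round $0$ is regular. If $r<R$ is regular, Proposition 1 at round $r+1$ and $\epsilon\le1$ give
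$$\frac{\alpha|X_{r+1}|^2}n+\frac\epsilon2\sum_{t\le r}\Big(\|u_t\|^2+\tfrac12\|v_t\|^2\Big)\le G .$$
Thus $X_{r+1}\in\mathcal B$, and Cauchy–Schwarz gives $\epsilon\sum_{t\le r}\|v_t\|\le\sqrt{4G\epsilon(r+1)}\le\ell$. So round $r+1$ is regular. The displayed inequality therefore holds for all $r<R$, and it implies each assertion. ∎

Take $R=\lfloor cn\rfloor$. Call the rounds that use $\boldsymbol\sigma^{(e)}$ the $e$th *epoch*, and let $r_e$ be its first round. If $X_{r_e}\in\mathcal B$, let $\mathcal E_e=\mathcal E(\mathcal R_1(X_{r_e}))$, computed with $\boldsymbol\sigma^{(e)}$. Otherwise let $\mathcal E_e=0$.

The configuration $X_{r_e}$ is determined by $X_0$ and the first $e-1$ draws. Theorem 2(i) therefore applies conditionally on these variables. Integrating its tail bound gives a constant $c'>0$ such that
$$\mathbb E\big[\exp(c'n\mathcal E_e^2)\,\big|\,X_0,\boldsymbol\sigma^{(1)},\dots,\boldsymbol\sigma^{(e-1)}\big]\le2 .$$
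Let $E=\lfloor1+R/\tau+\ell\rfloor$. By iterated conditioning and Markov's inequality, with probability at least $1-n^{-2}$,
$$\sum_{e\le E}\mathcal E_e^2\le\frac{C(E+\log n)}n .$$

Let $r<R$ be regular. Each epoch completed before round $r$ either lasted $\tau$ rounds or had length greater than $1$. Hence round $r$ belongs to one of the first $E$ epochs.

If a round $t\le r$ belongs to epoch $e$, then $X_t\in\mathcal R_1(X_{r_e})\cap\mathcal B$. This is because the budget has not been exceeded and every step taken from $\mathcal B$ has norm at most $h$. Since an epoch has at most $\tau\le\sqrt n$ rounds,
$$\sum_{t\le r}\|\eta_t\|^2\le\tau\sum_{e\le E}\mathcal E_e^2\le\frac{C(R+\tau\sqrt R+\tau\log n)}n\le C\Big(c+\sqrt c+\frac{\log n}{\sqrt n}\Big).$$
The last quantity is at most $2$ for small $c$ and large $n_0$, so Lemma 8 gives (3).

For any $R'\le R$, the lemma and Cauchy–Schwarz bound the length of the first $R'$ rounds by $2\sqrt{G\epsilon R'}$. Counting epochs as above gives the stated number of draws. ∎

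## D Proof of Theorem 4: Frozen SSVGD converges

Choose $c$ small enough that $R_n\le n$, and put $R=\lfloor R_n\rfloor$. We may assume $R\ge1$. Set $\ell=2\sqrt{G\epsilon R}\le C\sqrt R$.

Proposition 1 gives $X_0\in\mathcal B$ except with probability $2e^{-n}$. By (A.1) and (A.3), the initial particles also satisfy
$$\mathbb P\big(\max_j|x_j|>\log n\big)\le ne^{A+\beta-\alpha\log^2n}\le n^{-2}.$$
Condition on an $X_0\in\mathcal B$ with $\max_j|x_j|\le\log n$, and apply Theorem 2 with $\zeta=\sqrt{2\log n}$.

If $r<R$ is regular, then $X_0,\dots,X_r\in\mathcal R_{\ell,R}(X_0)\cap\mathcal B$. Hence
$$\sum_{t\le r}\|\eta_t\|^2\le\frac Cn\cdot\begin{cases}Re^{C\sqrt R}\log n&\text{in case (i)},\\ R(R+\log^2n)^{d+1}&\text{in case (ii)},\\ R^{5/2}D\log n&\text{in case (iii)},\\ R\log n&\text{in case (iv)}.\end{cases}$$
In each case, the choice of $R_n$ makes the right side at most $2$ for small $c$ and large $n_0$. Lemma 8 now gives (3).

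In case (iv), let $r\ge0$ be any round with $X_0,\dots,X_r\in\mathcal B$. Then $X_r\in\mathcal R_\infty(X_0)\cap\mathcal B$, so
$$\big|\,\|v_r\|-\|u_r\|\,\big|\le\|\eta_r\|\le C\sqrt{\log(n)/n}.\qquad∎$$

### D.1 Proof of Corollary 5: Convergence to the full posterior

The failure probabilities are summable in $n$. By the Borel–Cantelli lemma, (3) holds almost surely for all large $n$. Hence $\mathrm{KSD}(\bar Q_{R(n)})\to0$, and the measures $\bar Q_{R(n)}$ have bounded second moments, so they are tight.

Theorem 7 of [7] states that, for a Lipschitz and distantly dissipative score and a $C^2$ translation-invariant kernel with non-vanishing generalized Fourier transform, every tight sequence with vanishing KSD converges weakly to $P$. Bounded second moments upgrade weak convergence to $1$-Wasserstein convergence. ∎

## E Proof of Proposition 6: Frozen SSVGD can fail in the long run

Write $(y_j(r),z_j(r))$ for the particles and $\sigma_j\in\{+,-\}$ for their minibatches.

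**First coordinate.** Since $\Phi_1\equiv1$, the first coordinate of $v_r$ is the constant $-\bar y(r)$, where $\bar y(r)$ is the particle mean. Thus $y_j(r)=y_j(0)+\theta_r$ for a common shift $\theta_r$. Moreover, $\bar y(r)=(1-\epsilon)^r\bar y(0)\to0$, and $\sum_jy_j(r)^2\le\sum_jy_j(0)^2$.

It follows that the matrix $\Gamma_{ij}=n^{-1}e^{-(y_i(r)-y_j(r))^2/2}$ does not depend on $r$. The $y_j(0)$ are almost surely distinct, so $\Gamma$ is positive definite. Its trace is $1$.

**Second coordinate.** Define $U_\pm$ by $U_\pm'(z)=z\mp\chi(z)$. Then $1/2\le U_\pm''\le3/2$. Let $z_\pm$ be the minimizer of $U_\pm$, and put $U(Z)=\sum_jU_{\sigma_j}(z_j)$. Because $\partial_z\Phi_2=0$, the vector $Z_r=(z_j(r))_j$ obeys
$$Z_{r+1}=Z_r-\epsilon\,\Gamma\nabla U(Z_r).$$
In the variable $\Gamma^{-1/2}Z$, this is gradient descent with step $\epsilon\le1$ on a strongly convex function whose Hessian is at most $\frac32I$. Hence $U(Z_r)$ is nonincreasing and $Z_r\to Z^*=(z_{\sigma_j})_j$. Since $\nabla U(Z_r)\to0$ and $\bar y(r)\to0$, we have $\|v_r\|\to0$.

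Monotonicity of $U(Z_r)$ also gives $|Z_r-Z^*|^2\le3|Z_0-Z^*|^2$. The second-moment claim then follows from the law of large numbers. Repeating the argument with $\chi=0$ proves the claim for exact SVGD.

**The true discrepancy.** The function $g_r(y,z)=(0,e^{-(y-\theta_r)^2/2})$ has unit norm and zero divergence. By (1),
$$\liminf_{r\to\infty}\mathrm{KSD}(Q_r)\ge\lim_{r\to\infty}|\langle u_r,g_r\rangle|=\Big|\frac1n\sum_jz_{\sigma_j}e^{-y_j(0)^2/2}\Big| .$$
As $n\to\infty$, the right side converges in probability to $|z_++z_-|/(2\sqrt2)$.

It remains to estimate $z_\pm=\pm\chi(z_\pm)$. Since $\chi>1/2$, we have $z_+>0$ and $z_-<-1/2$. The first inequality gives $z_+>1$, and hence $z_+>1+\frac12\tanh1>1.38$. The second gives $-z_-<1-\frac12\tanh\frac12<0.77$. Therefore
$$\frac{z_++z_-}{2\sqrt2}>\frac{0.61}{2\sqrt2}>\frac15 .\qquad∎$$
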